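\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\textsc{ExPos}}
\newcommand{\csp}{\mathrm{CSP}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\slp}{\mathrm{PosSLP}}
\newcommand{\nps}{\np^{\slp}}
\newcommand{\er}{\exists\R}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{def}

\title{\bfseries Existential Positive Logic over the Reals:\\
A Dichotomy for Addition with Binary Semialgebraic Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Gamma$ be an expansion of $(\R;+,1,\leq)$ by finitely many binary
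relations that are definable in the real field without parameters. If these
relations have both a convex and a concave boundary arc, then deciding
existential positive sentences over $\Gamma$ is $\er$-complete once three
algebraic constants are named. We prove that in all other cases the problem is
in $\nps$. Each of the relations $y\geq x^2$ and $y\leq x^2$ attains this
bound. The main step shows that every strictly feasible second-order cone
program with rational data has a solution computed by an arithmetic circuit of
polynomial size. As consequences, exact second-order cone feasibility is in
$\nps\cap\mathrm{co}\nps$, and packing balls into a convex polyhedron is not
$\er$-complete unless $\er=\nps$.

\medskip\noindent
Key words: Existential Positive Logic, Existential Theory of the Reals,
Arithmetic Circuits, Convexity
\end{abstract}

\section{Introduction}

A sentence is \emph{existential positive} if it is built from atomic formulas
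by conjunction, disjunction, and existential quantification. Every structure
$\Gamma$ with finitely many relations gives rise to the following problem.

\begin{trivlist}\item[]
\textbf{Problem:} $\ep(\Gamma)$\\
\textit{Input:} An existential positive sentence over the signature of
$\Gamma$.\\
\textit{Question:} Is the sentence true in $\Gamma$?
\end{trivlist}

\noindent
Without disjunction, this is the constraint satisfaction problem
$\csp(\Gamma)$. Bodirsky, Hermann, and Richoux~\cite{BHR} showed that
$\ep(\Gamma)$ is either in logarithmic space or complete for
$\csp(\Gamma)_\np$, the closure of $\csp(\Gamma)$ under non-deterministic
polynomial-time many-one reductions. Their theorem leaves the task of
identifying these classes. Over finite domains only $\np$ arises. We take up
the task over the real numbers, where we meet the classes
\[
  \np\ \subseteq\ \nps\ \subseteq\ \er .
\]
Here $\er$ consists of the problems that reduce to the existential theory of
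the real field~\cite{SCM}, and $\slp$ asks whether a straight-line program
over $1,+,-,\cdot$ computes a positive integer~\cite{ABKM}. Informally, $\nps$
allows guessing bits and calculating exactly, while $\er$ also allows guessing
real numbers. It is open whether either inclusion is strict. A recent preprint
places $\er$ in the counting hierarchy~\cite{CH}.

Two earlier papers are closest to ours. Bodirsky, Jonsson, and von
Oertzen~\cite{BJO} studied semialgebraic expansions of $(\R;+,1,\leq)$ and
derived $\np$-hardness from the failure of a form of convexity. Miltzow and
Schmiermann~\cite{MS} considered addition together with constraints in two
variables. Under regularity and rationality assumptions, they proved
$\er$-completeness for one curved equation, and for one convex together with
one concave inequality. They left open the case where all curved constraints
are concave, and suggested that it might define a complexity class of its own.
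Packing disks into a square is a problem of this kind. It is
$\np$-hard~\cite{DFL}, but it is not covered by the $\er$-hardness results for
packing in~\cite{AMS}. On the convex side, exact semidefinite feasibility is
$\slp$-hard~\cite{TV}, and both it and its complement are in
$\er$~\cite{Ramana}.

We supply the missing upper bound. For binary semialgebraic relations,
\emph{curvature of only one sign, whichever it is, puts $\ep(\Gamma)$ into
$\nps$}. With a variant of the hardness proof of~\cite{MS}, this classifies
all such expansions of $(\R;+,1,\leq)$, up to naming algebraic constants. We
also show that $\csp(\R;+,1,\leq,\,y\leq x^2)$ is $\nps$-complete. So for
semialgebraic constraints, the class defined by the concave problems is
exactly $\nps$. We know of no earlier upper bound below $\er$ for these
concave problems or for disk packing.

The difficulty is that solutions may need exponentially many bits. Newton's
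method produces that many bits with a small circuit~\cite{ABKM}, but only from
a good starting point, and here the starting point may itself need
exponentially many bits. We show that for second-order cone programs only
polynomially many scales need outside advice. Between them, each least squares
computation multiplies the number of newly gained bits by a constant factor.
Dividing the scales into a few exceptional ones and long regular stretches
follows an idea of Vavasis and Ye for linear programming~\cite{VY}. Concave
problems are then reduced to convex ones by reversing the tight inequalities
at a local optimum. This step is related to basic solutions in reverse convex
programming~\cite{HJ} and to the exchange of struts and cables in rigidity
theory~\cite{RW}.

\section{Main Result}

\emph{Semialgebraic} means first-order definable in the real field without
parameters; real algebraic coefficients are therefore allowed. We regard $+$
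as a ternary relation and a constant as a one-element unary relation. Linear
equations and weak linear inequalities with rational coefficients have
conjunctive definitions of polynomial length in $(\R;+,1,\leq)$.

\begin{definition}
An \emph{arc} of $R\subseteq\R^2$ consists of an open box $I\times J$ that
meets $R$ and an analytic semialgebraic function $f\colon I\to J$ with nowhere
vanishing $f''$, such that each of the parts $y>f(x)$, $y=f(x)$, $y<f(x)$ of
the box is contained in $R$ or disjoint from $R$. The \emph{inner side} is the
part $y>f(x)$ if $f''>0$, and the part $y<f(x)$ otherwise. The opposite part
is the \emph{outer side}. The arc is \emph{convex} if its outer side is
disjoint from $R$, and \emph{concave} if its inner side is disjoint from $R$.
\end{definition}

A disk has convex arcs and no concave ones, and for its complement it is the
other way round. The relations $y=x^2$ and $y\geq x^3$ have both kinds, and
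$y\neq x^2$ has neither. Completeness always refers to polynomial-time
many-one reductions.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be an expansion of $(\R;+,1,\leq)$ by finitely many binary
semialgebraic relations.
\begin{enumerate}
\item If some relation of $\Gamma$ has a convex arc and some relation has a
concave arc, then $\ep(\Gamma')$ is $\er$-complete for some expansion
$\Gamma'$ of $\Gamma$ by three real algebraic constants.
\item Otherwise $\ep(\Gamma)$ is in $\nps$, and the same holds for every
expansion of $\Gamma$ by finitely many real algebraic constants.
\end{enumerate}
\end{theorem}

The constants in the first item take the place of the rationality assumptions
in~\cite{MS}. The bound in the second item cannot be lowered in general, as we
show in Section~\ref{sect:quadratic}.

\begin{theorem}\label{thm:parabola}
Let $\Gamma_{\geq}=(\R;+,1,\leq,\,y\geq x^2)$ and
$\Gamma_{\leq}=(\R;+,1,\leq,\,y\leq x^2)$. The problems $\ep(\Gamma_\geq)$,
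$\ep(\Gamma_\leq)$, and $\csp(\Gamma_\leq)$ are $\nps$-complete.
\end{theorem}

\section{Proof}

A \emph{circuit} is a straight-line program over $1,+,-,\cdot,/$ that never
divides by zero. The signs of its values can be found with a $\slp$ oracle, by
computing numerators and denominators separately. We only need to show that
certain circuits \emph{exist}, so discrete choices such as pivots may be wired
in. Thus bases, orthogonal projections, and solutions of linear systems and of
least squares problems cost polynomially many gates. The number $2^j$ costs
$O(\log(2+|j|))$ gates. We put $\tau_k=2^{-2^k}$.

Effective quantifier elimination~\cite{BPR} and Cauchy's bound on roots give
the following standard fact.

\begin{fact}\label{fact:gap}
For every $a$ there is a polynomial $p$ with the following property. If
$S\subseteq\R$ is defined in the real field by a prenex formula of length $n$
with at most $a$ quantifier alternations, then every non-zero boundary point
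of $S$ has absolute value between $\tau_{p(n)}$ and $1/\tau_{p(n)}$.
\end{fact}

We call a formula \emph{short} if its length is polynomial in the size of the
instance at hand and its number of alternations is bounded. A number $\tau_k$
is \emph{tiny} if $k$ is polynomially bounded. All these bounds are uniform
and depend at most on $\Gamma$. Values of circuits of polynomial size have
short definitions. By Fact~\ref{fact:gap}, a short formula that holds for all
sufficiently small $t>0$ holds for all positive $t$ up to some tiny number.

We first prove a result on convex problems. Identify $(x,y,z)\in\R^3$ with the
matrix $\left(\begin{smallmatrix}x&y\\y&z\end{smallmatrix}\right)$, and give
$V=(\R^3)^m$ the standard inner product. A point of $V$ is \emph{positive} if
all of its $m$ blocks are positive definite.

\begin{theorem}\label{thm:circuit}
Let $L$ be a linear subspace of $V$, spanned by vectors that are computed by a
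circuit of size $N\geq m$. If $L$ contains a positive point, then it contains
a positive point that is computed by a circuit of size polynomial in $N$.
\end{theorem}

Define linear maps of $\R^3$ by $D(x,y,z)=(0,x,2y)$ and $H(x,y,z)=(-x,0,z)$.
The maps
\[
 \exp(uD)(x,y,z)=(x,\ y+ux,\ z+2uy+u^2x),\qquad
 2^{rH}(x,y,z)=(2^{-r}x,\ y,\ 2^rz)
\]
preserve positive definiteness, and
\begin{equation}\label{eq:conj}
 2^{rH}D\,2^{-rH}=2^rD,\qquad \exp(uD)\,H\exp(-uD)=H-uD .
\end{equation}
For $I\subseteq\{1,\dots,m\}$ and $v\in\R^I$, let $H_I$ and $D_v$ act on each
block $i\in I$ as $H$ and $v_iD$, respectively, and as zero on the other
blocks.

Let $P$ be the orthogonal projection onto a subspace $M$ of $V$. The
\emph{defect} $\df_M(A)$ of a linear map $A$ is the Frobenius norm of
$(1-P)AP$. It measures how far $A$ is from preserving $M$. It is also the
Frobenius norm of the induced map $M\to V/M$, so for invertible $U$ we have
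\begin{equation}\label{eq:defect}
 \df_{UM}(UAU^{-1})\leq\|U\|\,\|U^{-1}\|\,\df_M(A).
\end{equation}

\begin{lemma}\label{lem:scales}
For every non-zero subspace $M$ and every $I$ there is a set of at most
$(2m+1)^2$ reals with the following property. If $s$ has distance at least $g$
from all of them, then the defect of $H_I$ on $2^{-sH_I}M$ is at most
$(2m)^{3/2}2^{-g}$.
\end{lemma}
\begin{proof}
Let $d=\dim M$, and let $H_I$ act as a derivation on the exterior power
$\bigwedge^dV$. This action is symmetric, with integer eigenvalues between
$-m$ and $m$. Write the exterior product of a basis of $M$ as
$\sum_j\omega_j$ with $H_I\omega_j=j\omega_j$. The required set consists of
those $s$ for which two non-zero terms of $\sum_j2^{-js}\omega_j$ have equal
norm. At distance at least $g$ from this set, the largest term, say with index
$j_0$, exceeds every other term by a factor of at least $2^g$.

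Let $b_1,\dots,b_d$ be an orthonormal basis of $2^{-sH_I}M$, and let $P$ be
the projection onto this space. The unit vector
$\omega=b_1\wedge\dots\wedge b_d$ is proportional to $\sum_j2^{-js}\omega_j$.
Hence $\|(H_I-j_0)\omega\|\leq(2m)^{3/2}2^{-g}$. The component of $H_I\omega$
orthogonal to $\omega$ is the orthogonal sum
$\sum_kb_1\wedge\dots\wedge(1-P)H_Ib_k\wedge\dots\wedge b_d$, and its norm is
the defect.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
\emph{The target point.}
The function $\sum_i(\tr X_i-\log\det X_i)$ is strictly convex on the positive
points of $L$ and has compact sublevel sets. Its minimizer $X^*$ is the only
positive point of $L$ for which the linear form
\[
 \psi(Y)=\sum_i\bigl(\tr((X^*_i)^{-1}Y_i)-\tr Y_i\bigr)
\]
vanishes on $L$. So $X^*$ has a short definition, and $\psi(X^*)=0$ gives
$\sum_i\tr X_i^*=2m$. After exchanging $x$ and $z$ in some blocks, we have
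$x\geq z$ in every block of $X^*$. Then
\[
 X_i^*=\exp(\theta_iD)(a_i,0,b_i),\qquad |\theta_i|\leq1,\qquad
 0<b_i\leq a_i\leq 2m .
\]
Rounding the binary logarithms of $\sqrt{a_ib_i}$ and $\sqrt{a_i/b_i}$, we
write
\[
 a_i=\alpha_ic_i2^{\ell_i},\qquad b_i=\beta_ic_i2^{-\ell_i},
\]
where $c_i$ is a power of two, $\ell_i\geq0$ is an integer, and
$\alpha_i,\beta_i\in[\frac12,2]$. By Fact~\ref{fact:gap}, all $\ell_i$ and
$|\log_2c_i|$ are at most some $T\geq 2$ with $\log T$ polynomial in $N$. So
the $c_i$ and $\ell_i$ can be wired into the circuit. The task is to compute
$\ell_i$ bits of $\theta_i$.

\medskip\noindent\emph{Scales.}
For $s\geq0$ put $r_i=r_i(s)=\max(\ell_i-s,0)$ and $I=I(s)=\{i:\ell_i>s\}$.
For $\eta\in\R^m$, let $\Phi_{s,\eta}$ act on block $i$ as
$c_i^{-1}2^{r_iH}\exp(-\eta_iD)$. Put $L_s=\Phi_{s,\theta}L$. We call $\eta$
\emph{$s$-accurate} if all numbers $u_i=2^{r_i}(\theta_i-\eta_i)$ lie in
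$[-1,1]$. In that case \eqref{eq:conj} gives
\begin{equation}\label{eq:U}
 \Phi_{s,\eta}=U\Phi_{s,\theta},\qquad U=\bigoplus_i\exp(u_iD),\qquad
 \|U\|,\|U^{-1}\|\leq3 .
\end{equation}
The vector $\eta=0$ is $s$-accurate for $s=\max_i\ell_i$. We shall lower the
integer $s$ to $0$ in polynomially many steps, each of which adds polynomially
many gates. A \emph{short step} lowers $s$ by one. It adds $\pm2^{-r_i-1}$ to
$\eta_i$ for each $i\in I$, with the right signs wired in.

The numbers $0,\ell_1,\dots,\ell_m$ cut $[0,\max_i\ell_i]$ into at most $m$
open intervals. On each of them $I$ is constant, and $L_s=2^{-sH_I}M$ for a
fixed subspace $M$. Let $E$ consist of $0,\ell_1,\dots,\ell_m$ and the numbers
that Lemma~\ref{lem:scales} gives for these intervals. Then $|E|=O(m^3)$. If
$s\in[0,\max_i\ell_i]$ has distance $g>0$ from $E$, then
\begin{equation}\label{eq:small}
 \df_{L_s}(H_I)\leq(2m)^{3/2}2^{-g}.
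\end{equation}

\medskip\noindent\emph{No shear nearly preserves $L_s$.}
We claim that for $s\geq2+\log_2m$ and all $v\in\R^I$,
\begin{equation}\label{eq:rigid}
 \|v\|\leq O(m^2)\,\df_{L_s}(D_v).
\end{equation}
Let $\xi=2^{-s}\Phi_{s,\theta}X^*$, and let $\zeta$ be the coefficient vector
of the form $2^{-s}\psi\circ\Phi_{s,\theta}^{-1}$. Then $\xi\in L_s$ and
$\zeta\in L_s^\perp$. The $i$-th summand of $\psi$ takes the value
$x/a_i+z/b_i-(1+\theta_i^2)x-2\theta_iy-z$ at $\exp(\theta_iD)(x,y,z)$.
Therefore
\begin{align*}
 \xi_i&=\bigl(\alpha_i2^{\ell_i-r_i-s},\ 0,\ \beta_i2^{r_i-\ell_i-s}\bigr),\\
 \zeta_i&=\Bigl(2^{r_i-\ell_i-s}\,\frac{1-a_i(1+\theta_i^2)}{\alpha_i},\
 -2^{1-s}\theta_ic_i,\ 2^{\ell_i-r_i-s}\,\frac{1-b_i}{\beta_i}\Bigr).
\end{align*}
Since $0\leq\ell_i-r_i\leq s$ and $c_i\leq4m$, we have
$\|\xi\|\|\zeta\|=O(m^2)$. For $i\in I$ we have $\ell_i-r_i=s$ and
$b_i\leq8m\cdot4^{-\ell_i}\leq\frac12$. As $D^2(x,y,z)=(0,0,2x)$, it follows
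that
\[
 \langle\zeta,D_v^2\xi\rangle
 =2\sum_{i\in I}v_i^2\,\frac{\alpha_i(1-b_i)}{\beta_i}\geq\frac{\|v\|^2}{4}.
\]
Now let $P$ be the projection onto $L_s$, and let $Q=1-P$. We have
$QD_v^2P=(QD_vP)D_vP+QD_v(QD_vP)$ and $\|D_v\|\leq2\|v\|$. Hence
$\langle\zeta,D_v^2\xi\rangle\leq
4\|\xi\|\|\zeta\|\|v\|\df_{L_s}(D_v)$. The two estimates prove
\eqref{eq:rigid}.

\medskip\noindent\emph{Long steps.}
Suppose that $\eta$ is $s$-accurate and that $s$ has distance
$g\geq2+\log_2m$ from $E$. The circuit can compute the projection onto
$L'=\Phi_{s,\eta}L=UL_s$. It then computes a vector $v\in\R^I$ that minimizes
$\df_{L'}(H_I-D_v)$; this is a linear least squares problem.

We compare $v$ with the unknown vector $u=(u_i)_{i\in I}$. By \eqref{eq:conj}
we have $H_I-D_u=UH_IU^{-1}$. So \eqref{eq:defect}--\eqref{eq:small} show that
$H_I-D_u$ has defect $O(m^{3/2})2^{-g}$ on $L'$. The same bound holds for
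$H_I-D_v$ by minimality, and then for $D_{v-u}$ by the triangle inequality.
Since $U$ commutes with $D_{v-u}$, we obtain from \eqref{eq:defect} and
\eqref{eq:rigid} that
\[
 \|v-u\|\leq2^{\lambda-g}
\]
for some $\lambda=O(\log 2m)$ that depends only on $m$. We take
$\lambda\geq2+\log_2m$.

If $g\geq2\lambda+2$, we make a \emph{long step}: we add $2^{-r_i}v_i$ to
$\eta_i$ for each $i\in I$, and we replace $s$ by
$s'=\lceil s-g+\lambda\rceil$. Then $s-g<s'\leq s-g/2$. Thus $I(s')=I(s)$, and
the new $\eta$ is $s'$-accurate. If $g<2\lambda+2$, we make a short step.

There are $O(\lambda|E|)$ short steps. Between two consecutive points of $E$,
every long step multiplies the distance to the upper point by at least $3/2$,
or at least halves the distance to the lower point. Before a long step, both
distances lie between $1$ and $T$. Hence there are $O(|E|\log T)$ long steps.

\medskip\noindent\emph{Rounding.}
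We have now computed a $0$-accurate $\eta$. The blocks of $\Phi_{0,\eta}X^*$
are $\exp(u_iD)(\alpha_i,0,\beta_i)$. They have determinant at least $1/4$ and
trace at most $6$, so their eigenvalues are at least $1/24$. Wire in a vector
with $O(\log 2m)$ bits per entry at distance at most $1/100$ from this point.
Its orthogonal projection onto $\Phi_{0,\eta}L$ is at least as close, and is
therefore positive. Applying $\Phi_{0,\eta}^{-1}$ gives a positive point of
$L$.
\end{proof}

We next pass from interior points to exact solutions. For an instance of size
$n$, call a point \emph{succinct} if it has a short definition and, for every
$k$, some circuit of size polynomial in $n$ and $k$ computes a point within
distance $\tau_k$ of it.

\begin{lemma}\label{lem:verify}
Consider a class of quantifier-free formulas over the real field whose
polynomials have bounded degree. If every satisfiable formula of the class has
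a succinct solution, then an $\nps$ machine decides satisfiability for
formulas of the class.
\end{lemma}
\begin{proof}
Write the formula $\varphi$ as a positive combination of atoms $p>0$ and
$p=0$. Obtain $\varphi_{\varepsilon,\delta}$ by replacing these atoms with
$p\geq\varepsilon$ and $|p|\leq\delta$, and by bounding all variables by
$1/\varepsilon$ in absolute value. By Fact~\ref{fact:gap}, there is a tiny
$\varepsilon$, depending only on $n$, such that a succinct solution satisfies
$\varphi_{2\varepsilon,0}$. If $\varphi$ is unsatisfiable, then by compactness
so is $\varphi_{\varepsilon,\delta}$ for all small $\delta$, and hence for a
tiny $\delta$ depending only on $n$. The machine guesses a circuit of
polynomial size and checks with the oracle that its output satisfies
$\varphi_{\varepsilon,\delta}$. A close enough approximation of a succinct
solution passes this test.
\end{proof}

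A set $K\subseteq\R^d$ is \emph{conic} if it is closed and has the form
$\{z:\exists u\ \bigwedge_iM_i(z,u)\succeq0\}$, where the $M_i$ are affine
maps into the symmetric $2\times2$ matrices. A linear inequality $h\geq0$ is
written as $h\one\succeq0$, with $\one$ the identity matrix. We take the
coefficients from a fixed real number field, and we \emph{describe} $K$ by a
circuit for their coordinates in a fixed basis. We write $\pi_K(q)$ for the
point of $K$ nearest to $q$.

\begin{lemma}\label{lem:nearest}
If $K$ is a non-empty conic set with a description of polynomial size, and $q$
is an integer vector of polynomial bit length, then $\pi_K(q)$ is succinct.
\end{lemma}
\begin{proof}
The point clearly has a short definition. Add variables $t_j$ and blocks that
express $t_j\geq(z_j-q_j)^2$, and minimize $c(x)=\sum_jt_j$ over $x=(z,u,t)$.
The minimum $\mu$ is attained, and every minimizer has $z=\pi_K(q)$. For some
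tiny $\rho$, a minimizer $x^0$ lies in the interior of the box
$|x_j|\leq1/\rho$. By compactness, the following holds for all small
$\delta>0$: if $x$ is in the box, $c(x)\leq\mu+\delta$, and
$M_i(x)\succeq-3\delta\one$ for all $i$, then $z$ is within $\tau_k$ of
$\pi_K(q)$. By Fact~\ref{fact:gap} we may take $\delta=\tau_{k'}$ with $k'$
polynomial in $n$ and $k$.

Newton's method approximates a fixed algebraic number within $\tau_j$ using
$O(j)$ gates. So a circuit of polynomial size computes rational affine maps
$\tilde M_i$ that differ from $M_i$ by at most $\delta$ in operator norm on
the box. Let the constraints $N_i(x)\succeq0$ consist of all
$\tilde M_i(x)+2\delta\one\succeq0$ and the box constraints. They hold
strictly at $x^0$. It suffices to compute a feasible point of this new program
whose value is within $\delta$ of its minimum.

A dual solution is a tuple of matrices $Y_i\succeq0$ such that
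$c(x)-\sum_i\tr(Y_iN_i(x))$ is a constant $\gamma(Y)$. There is a positive
definite one: take $Y_i=\one$ outside the box constraints, and give the two
bounds on each $x_j$ positive multipliers with the required difference. Both
programs are thus strictly feasible, so their optimal values
agree~\cite{BN}. Hence the affine space of all tuples
\[
 \bigl((N_i(x))_i,\ (Y_i)_i,\ (\delta-c(x)+\gamma(Y))\one,\ \one\bigr),
\]
where $Y$ satisfies the dual equations, contains a positive point. Apply
Theorem~\ref{thm:circuit} to its linear span, and rescale so that the last
block is $\one$. The required $x$ can be read off from the box constraints.
\end{proof}

The following theorem of Scheiderer connects conic sets with binary relations.
The coefficients can be chosen algebraic because the real algebraic numbers
form an elementary substructure of the real field.

\begin{fact}[\cite{Scheiderer}]\label{fact:plane}
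Every closed convex semialgebraic subset of $\R^2$ is conic.
\end{fact}

For $\sigma\in\{-1,1\}$, a \emph{$\sigma$-system} is a conjunction of
\begin{itemize}
\item linear equations and strict linear inequalities;
\item disequations $y\neq f(x)$, where $f''$ vanishes nowhere;
\item curved constraints $\sigma g_j\geq0$, where $g_j=f_j(x_j)-y_j$ and
$f_j''>0$.
\end{itemize}
The coefficients come from a fixed finite set of real algebraic numbers. The
functions come from a fixed finite set of analytic semialgebraic functions on
open intervals. The strict inequalities include those that keep the arguments
of the functions in these intervals.

\begin{lemma}\label{lem:normal}
A semialgebraic relation $R\subseteq\R^2$ without concave arcs is a finite
union of projections of solution sets of $\sigma$-systems with $\sigma=-1$. If
$R$ has no convex arcs, the same holds with $\sigma=1$.
\end{lemma}
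\begin{proof}
Take a cylindrical decomposition adapted to $R$. After refining it, finitely
many algebraic points cut the $x$-axis into open intervals. Over each interval
there are analytic functions $f_1<\dots<f_r$, each affine or with nowhere
vanishing second derivative, such that each graph and each band is contained
in $R$ or disjoint from it. The parts of $R$ over the finitely many points and
on affine graphs are given by linear conditions.

A curved graph contained in $R$ borders a band contained in $R$, for otherwise
it would give arcs of both kinds. So the rest of $R$ is covered by subsets of
$R$, one for each maximal sequence of consecutive bands in $R$. Such a subset
is defined over its interval by $f(x)\leq y\leq h(x)$ and some conditions
$y\neq f_i(x)$, where $f$ and $h$ are the two bounding functions and infinite
bounds are omitted. The bands just below $f$ and just above $h$ are disjoint
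from $R$. Thus $f$ and $-h$ are convex if $R$ has no concave arc, and $-f$ and
$h$ are convex if $R$ has no convex arc. Introduce a variable for $-y$, and
split weak linear inequalities and linear disequations into two cases each.
\end{proof}

\begin{lemma}\label{lem:solution}
Every satisfiable $\sigma$-system has a succinct solution.
\end{lemma}
\begin{proof}
Let $A\subseteq\R^d$ be the affine space defined by the equations. Choose a
solution $z^0$ for which $J=\{j:g_j(z^0)=0\}$ is minimal under inclusion.
There is a tiny $\varepsilon$ such that $z^0$ can be chosen, with the same
$J$, in the compact set $F\subseteq A$ defined as follows. The strict linear
inequalities hold with slack at least $\varepsilon$; all coordinates are at
most $1/\varepsilon$ in absolute value; $\sigma g_j\geq0$ for $j\in J$; and
$\sigma g_j\geq\varepsilon$ for $j\notin J$.

Let $G\supseteq F$ be the set of points of $A$ that satisfy $\sigma g_j\geq0$
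for all $j\in J$. Let $W$ be the space of directions of $A$ along which $x_j$
and $y_j$ are constant for all $j\in J$. Then $G$ is invariant under
translation by $W$.

We claim that $G$ coincides with $z^0+W$ near $z^0$, and hence near every
point of $z^0+W$. Otherwise there are points $z^k\to z^0$ in $G$ with
$z^k-z^0$ non-zero and orthogonal to $W$. If $\sigma=-1$, put $e=z^1-z^0$; the
set $G$ is then convex. If $\sigma=1$, let $e$ be a limit point of the unit
vectors $(z^k-z^0)/\|z^k-z^0\|$; then $\nabla g_j(z^0)\cdot e\geq0$ for
$j\in J$, and the functions $g_j$ are convex. In both cases $z^0+te\in G$ for
small $t\geq0$. These points are solutions, since the remaining constraints
hold in a neighbourhood of $z^0$. By minimality of $J$, each $g_j$ with
$j\in J$ vanishes on them. Strict convexity of $f_j$ now forces $e\in W$, a
contradiction.

Next we find a succinct point $v\in F\cap(z^0+W)$. If $\sigma=-1$, then
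$G=z^0+W$ by convexity. The set $F$ is conic by Fact~\ref{fact:plane}, applied
to the closures of the epigraphs of the $f_j$. By Lemma~\ref{lem:nearest} we
can take $v=\pi_F(0)$.

If $\sigma=1$, let $v$ be a point of $F\cap(z^0+W)$ \emph{farthest} from the
origin. By the claim, it is a local maximum of the norm on $F$. Every
inequality defining $F$ has the form $h\geq0$ with $h$ convex. Let $K$ be the
set of points that satisfy the linear conditions of $F$, and also $h\leq0$ for
each such $h$ with $h(v)=0$. Then $K$ contains $v$, and it is conic by
Fact~\ref{fact:plane}. Let $z\in K$. For small $t>0$ the point $v+t(v-z)$ lies
in $F$: the inequalities tight at $v$ hold by convexity, and the others by
continuity. Therefore $\langle v,v-z\rangle\leq0$. This says that
$v=\pi_K(0)$, so $v$ is succinct by Lemma~\ref{lem:nearest}.

It remains to satisfy the disequations. A product of at most $d$ non-zero
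linear forms does not vanish on all of $\{0,\dots,d\}^d$. So for some $q$ in
this grid, the succinct vector $w=\pi_W(q)$ is non-zero in every coordinate
that does not vanish identically on $W$. Consider a disequation $y\neq f(x)$.
If $x$ and $y$ vanish on $W$, then it holds throughout $z^0+W$. Otherwise it
fails at no more than two points of the line $v+\R w$. The other constraints
hold near $v$ on this line. Hence $v+tw$ is a solution for all small $t>0$,
and thus for a tiny $t$. This solution is succinct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the second item, replace each atom by its definition from
Lemma~\ref{lem:normal}; the same $\sigma$ works for all relations. Constants
are linear equations. Guess one side of every disjunction. The sentence is
true if and only if some guess yields a satisfiable $\sigma$-system. Each
constraint of such a system has a fixed quantifier-free definition in the real
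field, so Lemmas~\ref{lem:verify} and~\ref{lem:solution} apply.

In the first item, membership in $\er$ is clear. For hardness we follow the
method of~\cite{MS}, which is to use Taylor expansion at a very small scale.
Restrict the two arcs to closed rational boxes, reflect $y$ if necessary, and
compose with $\leq$. This defines $y\geq f(x)$ and $y\leq h(x)$, possibly with
strict inequalities, on two intervals where $f''>0$ and $h''>0$, respectively.
We may assume that $f''$ is not constant; otherwise exchange the coordinates
on a part of the convex arc. Inside the two intervals, choose an algebraic
$x_0$ and a rational $x_1$ such that $r=f''(x_0)/h''(x_1)$ is rational. Name
the constants $x_0$, $f(x_0)$, and $h(x_1)$. With $a=f''(x_0)$, both
\[
 F(t)=f(x_0+t)+f(x_0-t)-2f(x_0),\qquad
 G(t)=r\bigl(h(x_1+t)+h(x_1-t)-2h(x_1)\bigr)
\]
equal $at^2+O(t^4)$. For small $|t|$ we can express $y\geq F(t)$ and
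$y\leq G(t)$, or their strict versions. The intended solutions below satisfy
these inequalities strictly, so the difference does not matter.

For small $t>0$, the condition $F(t)/2\leq y\leq2G(t)$ holds for $y=at^2$ and
implies $at^2/4\leq y\leq4at^2$. A chain of $k$ such conditions, starting from
a small rational, forces a variable $\delta$ to satisfy
$0<\delta=O(\tau_k)$. Two more of them and a multiplication by a large integer
constant give a variable $\eta=\Theta(\delta^4)$ that exceeds $|F(t)-at^2|$
and $|G(t)-at^2|$ for $|t|\leq4\delta$. Let $S(t,y)$ be the condition
$F(t)-\eta\leq y\leq G(t)+\eta$. For $|t|\leq4\delta$, it holds for $y=at^2$
and implies $|y-at^2|\leq2\eta$.

It is $\er$-complete to decide whether equations of the forms $x=1$, $x+y=z$,
and $xy=1$ have a common solution in $[\frac12,2]$~\cite{AAM}. Replace each
variable $x$ by a variable $X\in[\delta/2,2\delta]$, and replace the equations
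by $X=\delta$, by $X+Y=Z$, and by
\[
 \exists y_1,y_2,y_3.\ S(X+Y,y_1)\land S(X-Y,y_2)\land S(2\delta,y_3)\land
 y_1=y_2+y_3 .
\]
A solution of the equations gives a solution with $X=\delta x$. Conversely, a
solution of the new system gives values $x=X/\delta$ that satisfy the
equations up to an error $O(\delta^2)$. By compactness and
Fact~\ref{fact:gap}, this implies exact solvability if $k$ is a large enough
polynomial in the input size.
\end{proof}

\section{Structures With Quadratic Constraints}\label{sect:quadratic}

Let $q$ be a convex quadratic polynomial with rational coefficients, in any
number of variables. Its quadratic part is a non-negative rational combination
of squares of rational linear forms. Hence $q\leq0$ has a conjunctive
definition in $\Gamma_\geq$, and $q\geq0$ has one in $\Gamma_\leq$. We show
that either kind of inequality alone supports exact computation, provided that
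the data are kept on the unit circle.

\begin{proof}[Proof of Theorem~\ref{thm:parabola}]
The upper bounds follow from Theorem~\ref{thm:main}. For hardness we first
reduce $\slp$ to both constraint satisfaction problems. View pairs of
variables in $[-1,1]$ as complex numbers, and put
\[
 p=w(1+\bar u/10)-z(1+u/10),\qquad Q=|w|^2+|z|^2+|u|^2-3 .
\]
The four polynomials $Q\pm5\operatorname{Re}p$ and $Q\pm5\operatorname{Im}p$
are convex, because the quadratic part of $5p$ has absolute value at most
$(|w|+|z|)|u|/2$. A \emph{gate} requires all four to be at most $0$ in the
case of $\Gamma_\geq$, and at least $0$ in the case of $\Gamma_\leq$.

Suppose that $|z|=|u|=1$. The point $w^*=z(1+u/10)/(1+\bar u/10)$ lies on the
unit circle and satisfies the gate. Every $w$ that satisfies the gate has
\[
 \frac{9}{2\sqrt2}\,|w-w^*|\leq
 5\max(|\operatorname{Re}p|,|\operatorname{Im}p|)\leq|Q|\leq
 (1+\sqrt2)\,|w-w^*| ,
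\]
so $w=w^*$. Thus a gate adds
\[
 \phi(\theta)=2\arg(1+e^{i\theta}/10)
 =2\sum_{j\geq1}\frac{(-1)^{j+1}\sin j\theta}{j\,10^j}
\]
to the angle of $z$, where $\theta$ is the angle of $u$. Negating an angle and
adding $\pi/2$ to it are linear operations on the coordinates. The function
$\phi$ is odd, with $\phi'(0)>0$ and $-1<\phi''(\pi/2)<0$. We can therefore
compute the following analytic functions of angles, where $c_1,c_2,c_3>0$,
$c_2<1$, and the dots stand for terms of degree at least three:
\begin{align*}
 A(a,b)&=\phi(a)-\phi(b)=c_1(a-b)+\cdots,\\
 B(a)&=2\phi(\pi/2)-\phi(\pi/2+a)-\phi(\pi/2-a)=c_2a^2+\cdots,\\
 C(a,b)&=A\bigl(B(A(a,-b)),\,B(A(a,b))\bigr)=c_3ab+\cdots.
\end{align*}

Let a straight-line program compute an integer $\nu$. Replacing $\nu$ by
$2\nu-1$, we assume that $\nu\neq0$. Arrange the program in layers. The first
layer is $(1,0)$, and every later layer consists only of differences or only
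of products of entries of the preceding layer. This is possible at polynomial
cost by carrying $1$ and $0$ along.

Run the layers on the angles $(\delta,0)$, with $A$ for subtraction and $C$
for multiplication. By induction, an entry with value $v$ becomes an angle
$\gamma v\delta^d+O(\delta^{d+1})$, where $\gamma>0$ and $d\geq1$ depend only
on the layer. So for all small $\delta>0$, the imaginary part of the output
has the sign of $\nu$. By Fact~\ref{fact:gap}, applied to $\sin\delta$, this
holds whenever $0<\delta\leq\tau_k$, for a $k$ polynomial in the input size.
We obtain such a $\delta$ by applying $B$ exactly $k$ times to a fixed
rational point of the circle with a small positive angle. Requiring the output
to have non-negative imaginary part completes the reduction.

For either choice of gate, let $\Delta$ be the structure on $[-1,1]$ whose
relations are the finitely many kinds of constraints just used.The problem $\slp$ reduces to its complement through $\nu\mapsto1-\nu$, and
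instances of $\csp(\Delta)$ can be conjoined. By guessing the oracle answers
we get $\nps\subseteq\csp(\Delta)_\np$. The structure $\Delta$ has the
constraints $x=0$ and $x=1$, which are satisfiable separately but not
together. For such structures, the main theorem of~\cite{BHR} states that
$\ep(\Delta)$ is complete for $\csp(\Delta)_\np$. Hence $\ep(\Gamma_\geq)$ and
$\ep(\Gamma_\leq)$ are $\nps$-hard.

Finally, we reduce $\ep(\Delta)$ to $\csp(\Gamma_\leq)$ for the concave choice
of gate. Take a sentence in prenex form and restrict its variables to
$[-1,1]$. Give each subformula of its quantifier-free part a variable $\beta$
with $0\leq\beta\leq1$ and $\beta\leq\beta^2$, so that $\beta\in\{0,1\}$.
Require $\beta=1$ at the root, $\beta\leq\beta_1$ and $\beta\leq\beta_2$ at a
conjunction, and $\beta\leq\beta_1+\beta_2$ at a disjunction. For an atom
$R(\bar x)$, require $R(\bar x')$ on fresh variables, together with
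$|x_j-x_j'|\leq2(1-\beta)$ for all $j$. All relations of $\Delta$ are
non-empty, so the result is satisfiable exactly if the sentence is true.
\end{proof}

Our upper bounds also apply to two familiar problems in which the dimension is
part of the input.

\begin{corollary}
Feasibility of second-order cone programs with rational data is in
$\nps\cap\mathrm{co}\nps$. If such a program is strictly feasible, then a
circuit of polynomial size computes a solution.
\end{corollary}
\begin{proof}
With auxiliary variables, every second-order cone splits into
three-dimensional ones~\cite{BN}, and this preserves strict feasibility. Each
of these is a $2\times2$ block. The second statement follows by homogenizing,
applying Theorem~\ref{thm:circuit}, and solving a linear system for the
variables. If the feasible set $K$ is non-empty, then $\pi_K(0)$ is succinct,
so Lemma~\ref{lem:verify} gives membership in $\nps$.

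For the complement, add the constraints $|x_j|\leq1/\rho$ with a tiny $\rho$;
this preserves feasibility. Write the program as $N_i(x)\succeq0$. If it is
infeasible, then the affine space of the tuples $(N_i(x))_i$ and the cone of
positive semidefinite tuples are disjoint and have no common direction of
recession. They can therefore be strongly separated: there are $Y_i\succeq0$
such that $\sum_i\tr(Y_iN_i(x))$ is a negative constant $-\gamma$. As in
Lemma~\ref{lem:nearest}, some positive definite tuple also makes this sum
constant. Adding a small multiple of it, we may assume that all $Y_i$ are
positive definite. Theorem~\ref{thm:circuit}, applied to the linear space of
the tuples $((Y_i)_i,\gamma\one)$, gives such a certificate with a circuit of
polynomial size. The oracle can check it.
\end{proof}

\begin{corollary}
Deciding whether balls with given rational radii can be packed into a convex
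polyhedron, given by rational linear inequalities, is in $\nps$. Hence this
problem is in $\np$ if $\slp$ is, and it is not $\er$-complete unless
$\er=\nps$.
\end{corollary}
\begin{proof}
Balls with centres $c_i,c_j$ and radii $r_i,r_j$ have disjoint interiors if
and only if $\|c_i-c_j\|^2\geq(r_i+r_j)^2$. The $i$-th ball lies in the
half-space $a\cdot x\leq b$ if and only if some $s\geq0$ satisfies
$\|a\|^2\leq s^2$ and $a\cdot c_i+r_is\leq b$. So the problem reduces to
$\csp(\Gamma_\leq)$. If $\slp$ is in $\np$, then so is its complement, and
$\nps=\np$.
\end{proof}

\section{Conclusion}

We have classified existential positive model checking for the expansions of
$(\R;+,1,\leq)$ by finitely many binary semialgebraic relations. With
curvature of both signs, the problem is $\er$-complete after naming three
algebraic constants. With at most one sign it lies in $\nps$, and either side
of a parabola makes it complete for this class.

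Three questions remain. We do not know whether every structure with curvature
of exactly one sign is $\nps$-complete, since our gate uses an exact identity
between quadratic polynomials. We do not know whether the constants in
Theorem~\ref{thm:main} can be dropped. Finally, our classification does not
cover relations of higher arity. A first step towards them would be to prove
Theorem~\ref{thm:circuit} for blocks larger than $2\times2$.

\end{document}
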